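# Learning Reliable Rules Regardless of Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos and Trafalis extended probably approximately correct (PAC) learning to require high recall and high precision. The sample size they obtain grows like $1/p$, where $p$ is the rate of the minority class. We determine when the dependence on $p$ can be removed, given a source of minority examples. If majority examples are drawn at random, there is a dichotomy: either one of them suffices, or $\Omega(1/p)$ are necessary, as happens already for halfplanes. Our main result is that the dependence disappears when the learner can collect false positives of its own hypotheses. Every class of VC-dimension $d$ can be learned, under every distribution, with precision exactly 1 and recall $1-\gamma$ from $O(d^2)$ such examples. This number depends on neither $p$ nor $\gamma$, and the number of minority examples is also independent of $p$. The result includes classes that no finite number of counterexamples can identify. We extend it to arbitrary label noise, matching the whole precision-recall curve of the class with a number of examples independent of $p$. We conclude with a case study on halfspaces.

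## 1 Introduction

A central achievement of learning theory is that one parameter, the VC-dimension, decides which concept classes can be learned from a bounded number of examples. In the PAC model [25], a class is learnable exactly when this dimension is finite, and the bound holds for all distributions at once [5].

This guarantee concerns the risk, which says little when the class of interest is rare. Diochnos and Trafalis [9] therefore added two requirements: *recall* at least $1-\gamma$ and *precision* at least $1-\xi$. Their definition [9, Definition 3.3] asks for a sample size that does not involve the rate $p$ of the minority class. Their algorithm, however, drives the risk below $\min\{\gamma p,\xi p/2\}$, and so it uses a number of examples that grows like $1/p$.

Part of this cost is the wait for minority examples, which in applications are often collected separately. The other part is more serious. High precision requires a false positive rate of order $\xi p$, and this seems to require ever more information about the majority class as $p$ decreases. Practitioners nevertheless train on a small part of the majority class. They choose that part either at random, or by running the current model and keeping its false alarms. The second method is called *hard negative mining*, or informed under-sampling.

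We ask whether either method can make the number of examples independent of $p$. Random selection can do so only for special classes. Mining can do so for every class of finite VC-dimension.

### 1.1 Related Work

The framework of [9] was recently adapted to random classification noise [4]. Learning with separate sources of positive and negative examples is equivalent to PAC learning when the two error rates are treated alike [16]. Here one of them must be smaller by a factor of $p$.

Hard negative mining is standard in detection and in imbalanced classification [10, 19, 24]. A cascade [26] that halves the false positive rate at each stage has about $\lg(1/(\xi p))$ stages. The boosting analysis of random counterexamples in [11] likewise gives bounds that are polylogarithmic in the inverse error rate. These bounds diverge as $p\to0$, and they never reach precision 1. Exact learning from counterexamples [1] does reach it, but it requires finite Littlestone dimension [18], which fails even for thresholds on a line.

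Learning with no false positives from positive examples alone is governed by the intersections of concepts [17, 21]; see [3] for proper learners. Our dichotomy is a local version of that theory. Membership queries enlarge the learnable classes to include halfspaces and their intersections [15], but they do not suffice for every VC class. Validity queries are used in [14] to make a generative model produce few invalid outputs.

The closest technique we know is that of Goel, Hanneke, Moran and Shetty [12], which builds on [13]. For prediction with abstention over $T$ steps, they bound the number of adversarial mistakes by $O(d^2\log T)$. They use a potential defined by random samples, and they assume that the distribution is *known*. We use a different potential, whose range does not depend on the accuracy. Our main difficulty is that the distribution is unknown, so a mined example may be exactly a point where an estimate of the potential is wrong. To overcome this we apply uniform convergence to the dual class, an idea taken from the compression scheme of Moran and Yehudayoff [20]. Our treatment of noise constructs a *densifier*, a notion due to De, Diakonikolas and Servedio [7].

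### 1.2 Contributions and Organization of the Paper

Section 2 describes the ways of accessing examples and the known results that we use.

In Section 3.1 we prove the dichotomy for random majority examples and identify the combinatorial parameter that decides it.

Sections 3.2 and 3.3 contain our main contribution, Theorem 3.2: at constant confidence, $O(d^2)$ mined examples suffice to remove all false positives while keeping any prescribed recall below 1. In Section 3.4 we deduce that finite VC-dimension characterizes learnability at a cost independent of $p$. In Section 3.5 we remove all assumptions on the labels.

In Section 4 we study halfspaces, for which we give lower bounds and an efficient algorithm. Section 5 lists open questions. Complete proofs are in the appendix.

## 2 Preliminaries

We identify a hypothesis with the set of instances that it labels 1, and with the indicator of that set. Let $\mathcal C\subseteq2^{\mathcal X}$ be the concept class, $c\in\mathcal C$ the target, and $D$ an unknown distribution with $p=D(c)\in(0,1)$. We write $P=D(\cdot\mid c)$, so that
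$$\mathrm{Rec}(h)=P(h),\qquad \mathrm{Prec}(h)=p\,P(h)/D(h).$$
We take $\gamma,\xi,\delta\in(0,1/2]$. Recall $1-\gamma$ and precision $1-\xi$ imply risk at most $(\gamma+2\xi)p$, so we do not treat the risk separately.

Let $d\ge1$ bound the VC-dimension of $\mathcal C$. Let $d^*\ge1$ bound its *dual* VC-dimension, which is the VC-dimension of the sets $\{g\in\mathcal C:x\in g\}$ for $x\in\mathcal X$. One can always take $d^*<2^{d+1}$ [2]. One can take $d^*=O(n)$ for halfspaces in $\mathbb R^n$ and for every class over $\{0,1\}^n$.

The notation $\widetilde O$ hides logarithms of $d$, $1/\gamma$, $1/\xi$ and $1/\delta$, and never anything that depends on $p$. We make the usual measurability assumptions, which hold automatically when $\mathcal X$ is countable.

### 2.1 Access to Examples

The oracle POS returns a draw from $P$. The oracle NEG returns a draw from $D(\cdot\mid\mathcal X\setminus c)$. The oracle AUDIT$(h)$ returns a draw from $D(\cdot\mid h)$ together with its label, or reports that $D(h)=0$. Thus an audit is the inspection of one random alarm raised by $h$.

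**Definition 2.1 (Miner).** A *miner* is a fixed randomized rule which, given $h$, returns either a point of $h$ or the answer ACCEPT. It uses fresh randomness in each call and keeps no memory between calls. It is *truthful* if it never returns a point of $c$.

The *exact miner* accepts if $D(h\setminus c)=0$, and otherwise returns a draw from $D(\cdot\mid h\setminus c)$. Other truthful miners are the rule that returns the first false positive in a database, and any deterministic verifier that returns a point of $h\setminus c$ when one exists.

We count oracle calls, that is, the examples that the learner receives. If an oracle is implemented by filtering a stream, the stream must still be long when $p$ is small.

### 2.2 Known Results

Let $\mathcal A$ be a class of sets of VC-dimension at most $d$, and let $\mu$ be any distribution.

**Theorem 2.1 ([23]).** *The class $\mathcal A$ induces at most $(eu/d)^d$ labelings on any $u\ge d$ points.*

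**Theorem 2.2 ([5]).** *There is $N(d,\eta,\delta)=O\big((d\log(2/\eta)+\log(1/\delta))/\eta\big)$ with the following property. With probability at least $1-\delta$, every $A\in\mathcal A$ that misses an i.i.d. sample of at least this size has $\mu(A)\le\eta$.*

**Theorem 2.3 (see [6, Chapter 13]).** *There is an absolute constant $C_0$ such that the empirical measure $\hat\mu$ of $u$ i.i.d. draws satisfies $\mathbf E\sup_{A\in\mathcal A}|\hat\mu(A)-\mu(A)|\le C_0\sqrt{d/u}$.*

## 3 High Recall and High Precision at Any Minority Rate

### 3.1 Random Majority Examples

Suppose first that the learner makes at most $m_+$ calls to POS and $m_-$ calls to NEG. This covers random under-sampling followed by any re-weighting, over-sampling or generation of synthetic data.

**Definition 3.1 (Anchored Star Number).** The number $\mathfrak s(\mathcal C)$ is the supremum of all $s$ for which there are distinct points $z,x_1,\dots,x_s$ and concepts $c_1,\dots,c_s\in\mathcal C$ such that $c_i$ rejects $z$ and $x_i$, and accepts every $x_j$ with $j\ne i$.

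**Theorem 3.1.**

1. *If $\mathfrak s=\mathfrak s(\mathcal C)$ is finite, then $m_-=1$ and $m_+=N(\max\{\mathfrak s,1\},\gamma,\delta)$ suffice for precision $1$ and recall $1-\gamma$, with probability at least $1-\delta$.*
2. *Let $p\le1/2$, $\xi\le1/4$ and $\mathfrak s(\mathcal C)\ge\max\{16,2m_+\}$. Suppose that a learner attains recall $7/8$ and precision $1-\xi$ with probability greater than $1/2$, for all targets and distributions with minority rate $p$. Then $m_->1/(32\xi p)$.*

When $d$ is finite, Theorem 2.2 shows that $N(d,\xi p/2,\delta/2)$ majority examples are enough, together with $N(d,\gamma,\delta/2)$ minority examples. Hence every VC class needs either at most one random majority example, or $1/p$ of them up to a logarithmic factor.

### 3.2 Pessimistic Voters

The algorithm FIND-S outputs the intersection of all consistent concepts. This has precision 1, but its recall can be 0. We intersect only those concepts that perform *worst* on a fresh minority sample.

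**Definition 3.2 (Pessimistic Voter).** For a nonempty $V\subseteq\mathcal C$ and a sequence $S$ of instances, let $f_S(V)$ be the largest number of entries of $S$ rejected by one concept of $V$. The *voter* $h_{S,V}$ is the intersection of all concepts of $V$ that attain this maximum. For a fixed length $m$, the *potential* of $V$ is
$$\Phi(V)=\mathbf E_{S\sim P^m}\,f_S(V).$$

The potential is nonnegative and cannot increase when $V$ shrinks. It also controls the recall of a voter, however many concepts are intersected.

**Proposition 3.1.** *For every nonempty $V$, we have $\mathbf E_{S\sim P^m}\,P(\mathcal X\setminus h_{S,V})\le\Phi(V)/m$.*

If the concepts in $V$ all have very high recall, the potential is bounded in terms of $d$ alone.

**Proposition 3.2.** *Let $m=\lambda d$ for an integer $\lambda\ge3$. If $P(\mathcal X\setminus g)\le1/(2\lambda m)$ for all $g\in V$, then $\Phi(V)\le4d$.*

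### 3.3 Mined Majority Examples

Algorithm 1 submits votes of pessimistic voters to the miner. The set $V$ stays fixed throughout a round.

> **Algorithm 1** Mining with pessimistic voters.
>
> **Input:** a nonempty $V_0\subseteq\mathcal C$, a threshold $\theta\in(0,1)$, and integers $m,L,k,R$.
>
> Set $V\leftarrow V_0$ and repeat the following round $R$ times.
>
> 1. For $j=1,\dots,k$:
>    - Draw fresh independent samples $S_1,\dots,S_L\sim P^m$.
>    - Let $h=\{x:\frac1L\sum_{l=1}^L h_{S_l,V}(x)\ge\theta\}$.
>    - Let $b_j$ be the miner's answer on $h$. If it is ACCEPT, **return** $h$.
> 2. Remove from $V$ every concept that accepts one of $b_1,\dots,b_k$.
> 3. If $V=\emptyset$, **return** EMPTY.
>
> After $R$ rounds, **return** FAIL.

Suppose that a negative point $b$ is accepted by $h_{S,V}$. Then it eliminates every maximizer for $S$, and so $f_S$ drops. If this happened for a constant fraction of all samples $S$, the potential would drop by a constant.

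The difficulty is that we only know it for the samples that were drawn. A voter is an intersection of unboundedly many concepts, so the vote need not converge uniformly over $\mathcal X$. When $p$ is tiny, the remaining false positives may all be points where the vote is misleading.

The next lemma shows that a *batch* of answers makes progress even if each answer is misleading. The answers in a round are i.i.d., so every surviving concept would also reject most further answers. Uniform convergence can then be applied to these surviving concepts instead of the voters.

**Lemma 3.1.** *Let $P$ be any distribution, and let the miner be arbitrary, not necessarily truthful. Let $F\ge\Phi(V_0)$ and*
$$R=\lfloor4F/\theta\rfloor+1,\qquad k\ge\max\Big\{N\Big(d,\frac\theta8,\frac\delta{2R}\Big),\ \lg\frac{2R}\delta\Big\},\qquad L\ge\frac{64C_0^2d^*}{\theta^2}.$$
*Then Algorithm 1 returns FAIL with probability at most $\delta$.*

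Combining the lemma with the two propositions gives our main result.

**Theorem 3.2.** *For every class $\mathcal C$ of finite VC-dimension there is a learner with the following guarantee. For every $c\in\mathcal C$, every $D$ and every truthful miner, with probability at least $1-\delta$ it outputs a hypothesis that the miner has accepted and whose recall is at least $1-\gamma$. It makes*
$$O\big(d\,(d+\log(1/\delta))\big)$$
*calls to the miner, in at most $32d+1$ rounds, and $\widetilde O(d^2/\gamma^2+d^3d^*/\gamma)$ calls to POS. With the exact miner, the output has precision $1$.*

The learner needs no bound on $p$. It also runs in time polynomial in these sample sizes, given an empirical risk minimization oracle for arbitrary labeled samples. To compute $f_S(V)$, label $S$ with zeros and repeat each example that defines $V$ a total of $m+1$ times. The voter rejects $x$ exactly when the additional constraint that $x$ be negative is feasible and leaves $f_S$ unchanged.

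On a finite domain, a union bound can replace the batch argument.

**Proposition 3.3.** *If $\mathcal X$ is finite, the guarantee of Theorem 3.2 holds with $16d+1$ calls to the miner and $\widetilde O(d^2/\gamma^2+d^2\log|\mathcal X|/\gamma)$ calls to POS. This remains true if the false positives are chosen by an adversary who sees the whole history.*

### 3.4 Implications

Audits can simulate a truthful miner, which gives the following.

**Corollary 3.1.** *Recall $1-\gamma$ and precision $1-\xi$ can be attained with probability at least $1-\delta$ using $\widetilde O(d^2/\xi)$ audits and $\widetilde O(d^2/\gamma^2+d^3d^*/\gamma)$ minority examples.*

**Corollary 3.2.** *The following are equivalent.*

1. *The VC-dimension of $\mathcal C$ is finite.*
2. *The class is learnable with high recall and high precision from POS and AUDIT, with a number of calls depending only on $\gamma,\xi,\delta$.*
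3. *The class is learnable with high recall and precision $1$ from POS and the exact miner, with a number of calls depending only on $\gamma,\delta$.*

Given examples and verifiers for both labels, we can apply Theorem 3.2 to $c$ and to its complement. The result is a rule that makes no error anywhere on $\mathcal X$ and abstains on at most a $\gamma$ fraction of each class. Thus $O(d^2)$ counterexamples, at constant confidence, make every VC class reliably and usefully learnable in the sense of Rivest and Sloan [22].

### 3.5 Arbitrary Label Noise

Now let $(x,y)$ have an arbitrary distribution on $\mathcal X\times\{0,1\}$. Let $D$ be the law of $x$, let $p=\mathbf{Pr}(y=1)>0$, and let $P$ be the law of $x$ given $y=1$. Recall, precision, POS and AUDIT are defined as before.

A mined example may now eliminate a good concept. This is unlikely while the current hypothesis has very low precision, because such a hypothesis has much more mass than any good concept. We can therefore use Algorithm 1 to find a region in which the imbalance is only polynomial.

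**Lemma 3.2.** *For $\varepsilon,\tau\in(0,1)$ there is $K=\mathrm{poly}(d,1/\varepsilon,1/\tau,1/\delta)$ and an algorithm making $\mathrm{poly}(d,d^*,1/\varepsilon,1/\tau,1/\delta)$ calls to POS and AUDIT which, with probability at least $1-\delta$, outputs a set $G$ such that:*

1. *$D(G)\le Kp$;*
2. *$P(g\setminus G)<\tau$ for every $g\in\mathcal C$ with $D(g)\le p/\varepsilon$.*

Inside $G$, ordinary uniform convergence is enough.

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$. With $\mathrm{poly}(d,d^*,1/\varepsilon,1/\delta)$ calls to POS and AUDIT, one can produce hypotheses $h_r$, $r\in[\varepsilon,1]$, such that with probability at least $1-\delta$, simultaneously for all $r$,*
$$\mathrm{Rec}(h_r)\ge r-\varepsilon,$$
*and $\mathrm{Prec}(h_r)\ge\mathrm{Prec}(g)-\varepsilon$ for every $g\in\mathcal C$ with $\mathrm{Rec}(g)\ge r$.*

## 4 Case Study: Halfspaces

The monotone conjunctions studied in [9] lie on the easy side of Theorem 3.1. In an anchored star, each $c_i$ contains a variable that is 0 in $x_i$ and 1 in every other $x_j$. These variables are distinct, so $\mathfrak s\le n$. Open halfspaces in $\mathbb R^n$ lie on the other side.

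### 4.1 Lower Bounds

**Proposition 4.1.** *Let $n\ge2$ and $r=\lfloor n/2\rfloor$. Halfspaces in $\mathbb R^n$ have $\mathfrak s=\infty$. Moreover, let $p<1/(r+1)$, and consider a learner that uses POS and makes $q<r$ calls to the exact miner. For some target and distribution with minority rate $p$, it attains recall $1-\gamma$ and precision $1/2$ with probability at most $(r+1)^q\gamma$.*

Thus halfspaces need $\Omega(1/p)$ random majority examples, while $O(n^2)$ mined ones suffice. Letting $\gamma\to0$ shows that the number of calls to the miner in Theorem 3.2 cannot be made $o(d)$.

### 4.2 An Efficient Algorithm

Empirical risk minimization is NP-hard for halfspaces. It can be avoided, at the cost of a logarithmic dependence on $1/\gamma$, by a direct use of the Forster decomposition and margin perceptron of Diakonikolas, Tzamos and Kane [8].

**Proposition 4.2.** *For $n\ge2$, halfspaces in $\mathbb R^n$ can be learned with precision $1$ and recall $1-\gamma$, with probability at least $1-\delta$, using $O(n^2\log n\log(1/\gamma))$ calls to the exact miner. The number of minority examples and of real arithmetic operations, including square roots, is $\mathrm{poly}(n,1/\gamma,1/\delta)$.*

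## 5 Conclusion

The cost of class imbalance depends on how majority examples are chosen. Random examples cost about $1/p$ unless a single one suffices. With mined examples, finite VC-dimension is again necessary and sufficient for learning from a bounded number of examples, even under arbitrary label noise.

Three questions remain open. The number of mined examples lies between order $d$ and order $d^2$. We do not know whether the factor $d^*$, which can be exponential in $d$, is needed in the number of minority examples. Finally, we do not know whether Theorem 3.2 holds on infinite domains against a miner with memory.

## Appendix: Proofs

### A.1 Random Majority Examples

**Proof of Theorem 3.1, part 1.** Let $z$ be the majority example. Output the intersection $h$ of all concepts that reject $z$ and accept the minority sample. The target is one of them, so $h\subseteq c$.

Let $\mathcal I_z$ be the class of intersections of nonempty families of concepts that reject $z$. Suppose that $\mathcal I_z$ shatters $x_1,\dots,x_s$. For each $i$, some member of $\mathcal I_z$ omits exactly $x_i$ from these points, and hence so does one of the concepts being intersected. This is an anchored star, so $s\le\mathfrak s$. Theorem 2.2, applied to the complements of the members of $\mathcal I_z$, gives $P(h)\ge1-\gamma$ with probability at least $1-\delta$. ∎

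**Proof of part 2.** Take an anchored star of size $s=\max\{16,2m_+\}$. Choose $i$ uniformly and let the target be $c_i$. Spread mass $p$ uniformly over $\{x_j:j\ne i\}$, put mass $2\xi p$ on $x_i$, and put the rest on $z$.

A call to NEG returns $x_i$ with probability at most $4\xi p$. If $m_-\le1/(32\xi p)$, then all majority examples equal $z$ with probability at least $7/8$. Condition on this event, on the minority sample and on the learner's coins. The output $h$ is now fixed, and $i$ is uniform over the at least $s/2$ indices that do not occur in the sample.

Let $I=\{j:x_j\notin h\}$. If $i\notin I$, the precision is at most $1/(1+2\xi)<1-\xi$. Recall $7/8$ requires $|I|\le1+s/8\le3s/16$. Thus the conditional probability of success is at most $3/8$, and the total is at most $1/8+3/8=1/2$. The same bound holds for some fixed $i$. ∎

### A.2 Pessimistic Voters

**Proof of Proposition 3.1.** This is a leave-one-out argument of the kind used for self-bounding functions [6]. Draw $T=(s_0,\dots,s_m)\sim P^{m+1}$, and let $T^i$ be $T$ without $s_i$. Fix $g\in V$ attaining $f_T(V)$.

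If $s_i\notin h_{T^i,V}$, then some maximizer for $T^i$ also rejects $s_i$, so $f_T(V)>f_{T^i}(V)$. This forces $s_i\notin g$, since otherwise $g$ would reject $f_T(V)$ entries of $T^i$. Hence at most $f_T(V)$ indices satisfy $s_i\notin h_{T^i,V}$. By exchangeability,
$$\mathbf E\,P(\mathcal X\setminus h_{S,V})\le\frac{\mathbf E f_T(V)}{m+1}.$$
Each entry rejected by $g$ occurs in $m$ of the sequences $T^i$, so $\sum_i f_{T^i}(V)\ge m f_T(V)$. Taking expectations gives $\mathbf Ef_T(V)/(m+1)\le\Phi(V)/m$. ∎

**Proof of Proposition 3.2.** Extend $S$ by an independent sample $S'$ of length $(\lambda-1)m$. Given $S$, a fixed maximizer for $S$ accepts all of $S'$ with probability at least $1/2$. Therefore $\mathbf{Pr}(f_S(V)\ge t)\le2\,\mathbf{Pr}(E_t)$, where $E_t$ is the event that some concept rejects at least $t$ entries of $S$ and none of $S'$.

Condition on the $\lambda m$ entries and order them at random. By Theorem 2.1, they have at most $(e\lambda^2)^d\le\lambda^{3d}$ labelings. For a labeling with at least $t$ zeros, all zeros fall in the first $m$ positions with probability at most $\lambda^{-t}$. Thus $\mathbf{Pr}(f_S(V)\ge t)\le2\lambda^{3d-t}$, and
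$$\Phi(V)\le3d+2\sum_{j\ge1}\lambda^{-j}\le3d+1\le4d.\qquad∎$$

### A.3 Mined Majority Examples

**Proof of Lemma 3.1.** Condition on the history before a round, which fixes $V$. For the analysis, let all $k$ queries be made even if one is accepted. The queries are i.i.d. and the miner has no memory. Hence $b_1,\dots,b_k$ are i.i.d. from a distribution $\nu$ on $\mathcal X\cup\{\text{ACCEPT}\}$.

Call the round *unlucky* if one of the following happens:

- $\nu(\text{ACCEPT})>1/2$, but no query is accepted;
- some $g\in\mathcal C$ with $\nu(g)>\theta/8$ contains none of the $b_j$.

The first event has probability at most $2^{-k}\le\delta/(2R)$. The second has probability at most $\delta/(2R)$ by Theorem 2.2. So with probability at least $1-\delta$, no round is unlucky.

Consider a round that is not unlucky and in which the algorithm returns neither a hypothesis nor EMPTY. Fix the resulting set $V'\ne\emptyset$. We have
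$$\nu(\mathcal X)\ge1/2,\qquad \nu(g)\le\theta/8\quad\text{for all }g\in V'.\tag{A.1}$$
We claim that $\Phi(V)-\Phi(V')\ge\theta/4$.

For every $S\in\mathcal X^m$, choose $g_S\in V'$ attaining $f_S(V')$. Put $\Delta(S)=f_S(V)-f_S(V')$, a nonnegative integer. If $\Delta(S)=0$, then $g_S$ is also a maximizer in $V$, and so $h_{S,V}\subseteq g_S$. In every case, therefore,
$$h_{S,V}(x)\le g_S(x)+\Delta(S)\quad\text{for all }x\in\mathcal X.\tag{A.2}$$
Let $\bar g(x)=\mathbf E_{S\sim P^m}\,g_S(x)$, and set $\bar g(\text{ACCEPT})=0$.

Now imagine one more query, built from the *old* set $V$ and fresh samples $S_1,\dots,S_L$. Its answer $b$ has law $\nu$. The concepts $g_{S_1},\dots,g_{S_L}$ are i.i.d. members of $\mathcal C$. By Theorem 2.3 for the dual class, the quantity
$$Z=\sup_{x\in\mathcal X}\Big|\frac1L\sum_{l=1}^L g_{S_l}(x)-\bar g(x)\Big|$$
satisfies $\mathbf EZ\le C_0\sqrt{d^*/L}\le\theta/8$.

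If $b\in\mathcal X$, then $b$ belongs to the query, so its vote is at least $\theta$. By (A.2), however $b$ depends on the samples,
$$\theta\cdot\mathbf 1_{b\in\mathcal X}\le\bar g(b)+Z+\frac1L\sum_{l=1}^L\Delta(S_l).$$
By Fubini's theorem and (A.1), $\mathbf E\,\bar g(b)=\mathbf E_S\,\nu(g_S)\le\theta/8$. Taking expectations gives
$$\theta/2\le\theta/8+\theta/8+\Phi(V)-\Phi(V'),$$
which proves the claim.

If the algorithm returned FAIL with no unlucky round, the potential would have dropped by at least $R\theta/4>F$. This is impossible, since it starts at most $F$ and stays nonnegative. ∎

**Proof of Theorem 3.2.** Set $\lambda=\lceil128/\gamma\rceil$ and $m=\lambda d$. Draw $N(d,1/(2\lambda m),\delta/3)$ minority examples, and let $V_0$ consist of the concepts that accept all of them. By Theorem 2.2 and Proposition 3.2, we have $\Phi(V_0)\le4d$ except with probability $\delta/3$. Assume that this holds.

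Run Algorithm 1 with $\theta=1/2$, $F=4d$ and the parameters of Lemma 3.1 for failure probability $\delta/3$. Then $R=32d+1$ and $k=O(d+\log(1/\delta))$. Require also that $L\ge32\ln(3Rk/\delta)$. The miner is truthful, so $c$ stays in $V$ and the outcome EMPTY cannot occur. Hence an accepted hypothesis is returned except with probability $\delta/3$.

It remains to bound the recall of every query. Call a voter *poor* if its recall is below $1-\gamma/4$. By Proposition 3.1, a voter misses at most $4d/m\le\gamma/32$ of $P$ in expectation. It is therefore poor with probability at most $1/8$. By Hoeffding's inequality, more than $L/4$ voters of a query are poor with probability at most $e^{-L/32}$. So except with probability $\delta/3$, this happens in no query.

A point rejected by a query $h$ is rejected by more than $L/2$ voters, and thus by more than $L/4$ voters that are not poor. Integrating over $P$,
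$$\frac L4\,P(\mathcal X\setminus h)\le L\cdot\frac\gamma4,$$
so $\mathrm{Rec}(h)\ge1-\gamma$.

The learner makes at most $Rk$ calls to the miner. It draws $\widetilde O(d^2/\gamma^2)$ minority examples to form $V_0$, and at most $RkLm=\widetilde O(d^3d^*/\gamma)$ afterwards. ∎

**Proof of Proposition 3.3.** Use the same $V_0$, $m$ and $\theta$, with $k=1$, $R=16d+1$ and $L=\lceil32\ln(3R|\mathcal X|/\delta)\rceil$. By Hoeffding's inequality and a union bound, except with probability $\delta/3$, every point $x$ of every query satisfies $\mathbf E_S\,h_{S,V}(x)\ge1/4$.

A counterexample $b$ lowers $f_S$ by at least 1 whenever $h_{S,V}(b)=1$. It therefore lowers $\Phi$ by at least $1/4$, however it was chosen. Hence there are at most $16d$ counterexamples. The bound on the recall is unchanged. ∎

**Proof of Corollary 3.1.** Apply Theorem 3.2 with failure probability $\delta/2$, and let $q$ be its bound on the calls to the miner. Let the miner audit $h$ a total of $\lceil\ln(2q/\delta)/\xi\rceil$ times and return the first negative example, accepting if there is none. This miner is truthful. It accepts a given query of precision below $1-\xi$ with probability at most $\delta/(2q)$. A union bound finishes the proof. ∎

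**Proof of Corollary 3.2.** Statement 1 implies the other two by Corollary 3.1 and Theorem 3.2.

Conversely, let $D$ be uniform on a shattered set of size $u$, and let the target induce a uniformly random nonconstant labeling on it. Each oracle call has at most $2u+1$ possible answers. For fixed coins, a learner making $T$ calls thus has at most $(2u+1)^T$ possible outputs.

An output with recall and precision $7/8$ differs from the target on at most $u/4$ of the points. It therefore succeeds for at most $2^{0.82u}$ labelings. The probability of success is at most $(2u+1)^T2^{0.82u}/(2^u-2)$, so constant success requires $T=\Omega(u/\log u)$. If the VC-dimension is infinite, $u$ can be arbitrarily large. ∎

### A.4 Arbitrary Label Noise

**Proof of Lemma 3.2.** Start with $G=\emptyset$ and perform at most $J=\lfloor4/\tau\rfloor+1$ stages. Put $\delta'=\delta/(5J)$.

A stage works with the class $\mathcal C_G=\{g\setminus G:g\in\mathcal C\}$. Its VC-dimension is at most $d$. Its dual VC-dimension is at most $d^*+1$, since the points of $G$ contribute only the empty set to the dual class.

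Estimate $P$ on all of $\mathcal C_G$ to within $\tau/4$, with failure probability $\delta'$. A polynomial sample suffices by Theorem 2.3 and Markov's inequality. Let $V_0$ consist of the members whose estimate is at least $3\tau/4$. If there are none, stop and output $G$. Otherwise run Algorithm 1 with
$$\theta=\tau/16,\qquad F=m=\lceil64C_0^2d/\tau^2\rceil,$$
and the parameters of Lemma 3.1 for $\mathcal C_G$ and failure probability $\delta'$. Put $q=Rk$, and require also that $L\ge\ln(q/\delta')/(2\theta^2)$.

The miner audits $h$ a total of $t=1+\lceil4q/(\varepsilon\tau\delta')\rceil$ times. It accepts if some label is 1, or if $D(h)=0$. Otherwise it returns the first audited point. If the algorithm returns a hypothesis, add it to $G$ and begin the next stage. If not, stop and output $G$.

In each stage we exclude five events, each of probability at most $\delta'$.

*(a) The estimates are inaccurate.* Outside this event, every member of $V_0$ has recall at least $\tau/2$, and $V_0$ contains every member of $\mathcal C_G$ with recall at least $\tau$.

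*(b) Some query has recall below $\tau/4$.* By Theorem 2.3,
$$\Phi(V)/m\le1-\tau/2+C_0\sqrt{d/m}\le1-3\tau/8.$$
By Proposition 3.1, each voter has expected recall at least $3\tau/8$. By Hoeffding's inequality, the average recall of the voters of a query is at least $3\tau/8-\theta$, except with probability $\delta'/q$. The vote at any $x$ is at most $h(x)+\theta$. Hence $P(h)\ge3\tau/8-2\theta=\tau/4$.

*(c) The algorithm returns FAIL.* This is bounded by Lemma 3.1.

*(d) A query with $D(h)>K_0p$ is accepted, where $K_0=qt/\delta'$.* Each audit of such a query has label 1 with probability below $1/K_0$, and there are at most $qt$ audits.

*(e) A witness is eliminated.* If property 2 fails at the start of the stage, fix one concept $g$ that violates it. The event is that the miner returns a point of $g$ on some query with $P(h)\ge\tau/4$. For such a query let $a=\mathrm{Prec}(h)\ge p\tau/(4D(h))$. The first audit lies in $g$ with probability at most $D(g)/D(h)\le4a/(\varepsilon\tau)$. The other audits are all negative with probability $(1-a)^{t-1}$. The probability for this query is therefore at most
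$$\frac{4a(1-a)^{t-1}}{\varepsilon\tau}\le\frac4{\varepsilon\tau(t-1)}\le\frac{\delta'}q.$$

Suppose that none of these events occurs in any stage. Every query is disjoint from the current $G$, so every accepted hypothesis increases $P(G)$ by at least $\tau/4$. Hence one of the $J$ stages stops.

If property 2 failed at the start of that stage, the witness $g\setminus G$ would belong to $V_0$ and would never be removed. The algorithm could then return neither EMPTY nor FAIL, a contradiction. Property 1 follows from (d) with $K=JK_0$. ∎

**Proof of Theorem 3.3.** Apply Lemma 3.2 with $\tau=\varepsilon^2/4$ and failure probability $\delta/2$. Let $g$ have recall and precision at least $\varepsilon$. Then $D(g)\le p/\varepsilon$, so $P(g\cap G)\ge(1-\varepsilon/4)P(g)$. Passing from $g$ to $g\cap G$ therefore loses at most $\varepsilon/4$ in recall and at most $\varepsilon/4$ in precision. If $D(G)=0$, there is no such $g$, and we set $h_r=\mathcal X$ for all $r$.

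Otherwise, use POS to estimate $P(g\cap G)$ to within $\varepsilon/8$ for all $g\in\mathcal C$. Use one sample from AUDIT$(G)$ to estimate
$$\alpha(g)=\mathbf{Pr}(x\in g,\ y=1\mid x\in G),\qquad\beta(g)=\mathbf{Pr}(x\in g\mid x\in G)$$
to within $\zeta=\varepsilon^2/(32K)$ for all $g$. By Theorem 2.3 and Markov's inequality, polynomial samples achieve this except with probability $\delta/2$.

Given $r$, call $g$ a *candidate* if the estimate of $P(g\cap G)$ is at least $r-3\varepsilon/8$. Let $h_r=g\cap G$ for a candidate maximizing $\hat\alpha(g)/\hat\beta(g)$. If there is no candidate, let $h_r=\mathcal X$.

Every candidate has $P(g\cap G)\ge r-\varepsilon/2\ge\varepsilon/2$, which proves the bound on the recall. It also gives $\beta(g)\ge\varepsilon/(2K)>\zeta$. Since $\hat\alpha\le\hat\beta$,
$$\Big|\frac{\hat\alpha(g)}{\hat\beta(g)}-\mathrm{Prec}(g\cap G)\Big|\le\frac{2\zeta}{\beta(g)}\le\frac\varepsilon8.$$

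Now let $\mathrm{Rec}(g)\ge r$. If $\mathrm{Prec}(g)<\varepsilon$, there is nothing to prove. Otherwise $g$ is a candidate, and
$$\mathrm{Prec}(h_r)\ge\mathrm{Prec}(g\cap G)-\varepsilon/4\ge\mathrm{Prec}(g)-\varepsilon/2.\qquad∎$$

### A.5 Halfspaces

**Proof of Proposition 4.1.** For the first claim, work in the first two coordinates. Take distinct $t_1,\dots,t_s\in[0,1]$, and set
$$x_i=(t_i,t_i^2),\qquad z=(0,-2),\qquad c_i=\{(u,v):v-2t_iu+t_i^2>0\}.$$
This is an anchored star for every $s$.

For the second claim, identify $t\in[0,1]$ with $(t,t^2,\dots,t^n)$. Choose $z_1,\dots,z_r$ independently and uniformly in $[0,1]$. Let the target be the halfspace given on this curve by $\prod_i(t-z_i)^2>0$. Spread mass $p$ uniformly over $[0,1]$, and divide the rest equally among the $z_i$. A hypothesis that accepts some $z_i$ has precision below $1/2$.

The distribution $P$ does not depend on the $z_i$, so we may fix the minority examples and the learner's coins. For $\sigma\in\{0,\dots,r\}^q$, let $h_\sigma$ be the output when the $j$-th answer is $z_{\sigma_j}$, with 0 standing for ACCEPT. Some index $i\ge1$ does not occur in $\sigma$, and $h_\sigma$ is independent of $z_i$. Hence $h_\sigma$ has recall at least $1-\gamma$ and rejects $z_i$ with probability at most $\gamma$. A union bound over $\sigma$ bounds the average probability of success, and thus the probability for some target. ∎

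**Proof of Proposition 4.2.** Append a coordinate 1, so that the target is homogeneous in $\mathbb R^{n+1}$. We use the following result of [8]. Given a finite multiset $T$ of nonzero vectors in $\mathbb R^{n+1}$, a randomized algorithm with polynomially many operations finds, with high probability:

- a subspace $U$ of dimension $u\ge1$ that contains at least a $u/(n+1)$ fraction of $T$;
- an invertible linear map $A:U\to\mathbb R^u$ such that the vectors $\tilde x=Ax/\|Ax\|$, for $x\in T\cap U$, have second moment matrix at least $I/(2u)$.

These properties can be checked, so the failure probability can be reduced by repetition.

Let $T$ be the part of a minority sample that is not yet covered. There is a unit vector $v$ such that $x\in U$ is positive exactly when $v\cdot\tilde x>0$. Initialize $w$ as the mean of the $\tilde x$ over $T\cap U$. Then $\|w\|\le1$. Also $v\cdot w\ge1/(2u)$, because $v\cdot\tilde x\ge(v\cdot\tilde x)^2$ on these points. Put
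$$K_w=\{x\in U:\ w\cdot\tilde x\ge\|w\|/(2\sqrt u)\}.$$

If some $x\in T\cap U$ has $w\cdot\tilde x\le-\|w\|/(2\sqrt u)$, or the miner returns a point $x$ on the query $K_w$, update $w\leftarrow w-(w\cdot\tilde x)\tilde x$. An update does not decrease $v\cdot w$, and it multiplies $\|w\|^2$ by at most $1-1/(4u)$. Hence there are at most $8u\ln(2u)$ updates.

By the second moment bound, at least a $1/(4u)$ fraction of $T\cap U$ has $|w\cdot\tilde x|\ge\|w\|/(2\sqrt u)$. When the updates end, all these points lie in $K_w$. So $K_w$ is accepted and covers at least a $1/(4(n+1))$ fraction of $T$.

After $O(n\log(1/\gamma))$ repetitions, the union of the accepted sets covers a $1-\gamma/2$ fraction of the sample, and its false positives have measure zero. Each set is defined by three polynomial inequalities of degree at most two. Such unions therefore have VC-dimension $\mathrm{poly}(n,\log(1/\gamma))$. By Theorem 2.3 and Markov's inequality, a sample of polynomial size gives recall at least $1-\gamma$ with the required probability. ∎
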